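# From Geometry to Capacity: How Many Random Labels a Many-Class Linear Classifier Can Store

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-class linear classifier in dimension $d$ can fit about $2d$ randomly labeled points. For $k$ classes, a cavity calculation of Gerl and Krey (1994) predicts a capacity of $kd/(2\log k)$ as $k$ grows. We prove this prediction whenever $k\to\infty$ and $d\gg\log^2k$, and we extend it to constrained weights. If the weights lie in a fixed alphabet, the capacity is multiplied by $\kappa^2$, where $\kappa$ is the largest correlation between a Gaussian variable and its quantization. Binary weights therefore have capacity $kd/(\pi\log k)$. The same law holds for orthogonal weight matrices with $k\asymp d$, with a Marchenko–Pastur constant. In each case a polynomial-time algorithm fits every sample at any load below the threshold. For Gaussian mixtures, we also locate the phase transition for the existence of the many-class maximum-likelihood estimate.

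## 1 Introduction

The output layer of a language model or a recognition system is a linear classifier with a very large number of classes, and its weights are often stored at low precision. A basic measure of such a layer is its capacity, the number of randomly labeled inputs that it can fit.

For two classes, this quantity has a long history. Real weights store $2d$ points (Cover, 1965). For binary weights, Krauth and Mézard (1989) predicted about $0.833d$, and the rigorous analysis took three more decades (Ding and Sun, 2019; Huang, 2024). With many classes, the margin constraints couple all rows of the weight matrix, and Cover's counting argument no longer applies. Gerl and Krey (1994) used the cavity method to predict that each real weight stores half a nat in the many-class limit. We are not aware of a proof, or of a sharp result for discrete weights.

Recent work on optimizers suggests a geometric approach. Kim, Song, and Yun (2026) study well-separated Gaussian classes. By averaging the margin constraints, they show that every maximum-margin classifier is close to a simple transform of the class means. The transform is normalization, the entrywise sign, or the polar factor, depending on the norm, and its quality is measured by a cosine. This leads to our question: *does the same cosine determine how many labels a classifier can store when the classes carry no signal at all?*

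We show that it does. At capacity, the empirical class means are pure noise, and a sample's own score only just exceeds the largest of its $k-1$ rival scores. The main difficulty is to show that no arrangement of the rows makes these rival scores cheaper to beat.

### 1.1 Our Contributions

- **Capacity for every weight alphabet.** The threshold is $N=\kappa^2kd/(2\log k)$ (Theorem 3.1). This proves the Gerl–Krey prediction and determines the leading-order capacity of the many-class Ising perceptron (Corollary 3.3).
- **A matching algorithm.** Below the threshold, an exact fit is found in $O(Nkd)$ operations, the order of one evaluation of the classifier on the data.
- **Geometry of all binary solutions.** Near capacity, every binary solution agrees with the signs of the class means on almost all entries (Proposition 3.2).
- **Orthogonal weights and informative labels.** We obtain the threshold for orthogonal matrices (Theorem 3.4) and for Gaussian mixtures (Theorem 4.1). The latter determines when the multinomial maximum-likelihood estimate exists (Corollary 4.2).

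### 1.2 Related Work

We describe the closest results here and give further context in Appendix A.

**Multiclass capacity.** Nadal and Rau (1991), Watkin et al. (1992), and Gerl and Krey (1994) studied multiclass perceptrons by nonrigorous methods. Combinatorial dimensions determine the complexity of multiclass linear classifiers up to logarithmic factors (Daniely, Sabato, and Shalev-Shwartz, 2012). Exact asymptotics for multinomial regression keep $k$ fixed (Asgari, Montanari, and Saeed, 2025).

**Margin geometry.** From Kim, Song, and Yun (2026) we take the pairing of an averaged margin constraint with a transform of the class means that nearly attains it. We also use their small-ball argument for sign rigidity and their Haar-concentration argument for polar factors. They average over both samples and rival classes. That inequality cannot detect the loss of separability, so we keep the maximum over rivals and bound it sharply.

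**Discrete perceptrons.** The factor $2/\pi$ for clipped Hebbian weights is classical (Sompolinsky, 1986), and Gutfreund and Stein (1990) gave replica predictions for discrete two-class perceptrons. Li, Schramm, and Zhou (2025) obtained sharp algorithmic results for the two-class binary perceptron with a large prescribed margin. Our construction adapts the multiscale majority scheme of Kim and Roche (1998); see also Abbe, Li, and Sly (2022).

## 2 Preliminaries

**Notation.** Logarithms are natural, $[k]:=\{1,\dots,k\}$, and
$$\ell:=\sqrt{2\log k}.$$
We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm F}$, $\|\cdot\|_*$ for the spectral, Frobenius, and nuclear norms. A matrix with compact SVD $U\Sigma V^\top$ has polar factor $UV^\top$. An event holds with high probability if its probability tends to one as $k\to\infty$.

**Data model.**

**Assumption 2.1 (Gaussian classes).** Each of the $k$ classes has $m$ samples, so that $N=km$, and
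$$x_{i,s}=\tau\mu_i+z_{i,s},\qquad i\in[k],\ s\in[m],$$
where all $\mu_i$ and $z_{i,s}$ are independent $\mathcal N(0,I_d)$ vectors.

The case $\tau=0$ is the random-label model. We write $\bar x_i$ for the empirical mean of class $i$.

**Assumption 2.2 (Many-class scaling).** As $k\to\infty$,
$$\frac{d}{\log^2k}\to\infty,\qquad \frac{2N\log k}{kd}\to\alpha\in(0,\infty),\qquad \frac{\tau^2d}{2\log k}\to\theta\in[0,\infty).$$

We call $\alpha$ the load and $\theta$ the signal strength. No upper bound on $d$ is imposed.

**Classifier and margin.** For $W\in\mathbb R^{k\times d}$ with rows $w_i^\top$, let
$$\operatorname{mar}(W):=\min_{i\ne j,\ s}\langle w_i-w_j,x_{i,s}\rangle .$$
We say that $W$ *fits* the data if $\operatorname{mar}(W)>0$. It *weakly fits* the data if $\operatorname{mar}(W)\ge0$ and its rows are not all equal.

**Weight alphabets.** An alphabet is a fixed set $Q\subseteq\mathbb R$ with at least two elements. Its alignment constant is
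$$\kappa_Q:=\sup\frac{\operatorname{Cov}(U,Z)}{\sqrt{\operatorname{Var}U}}.$$
The supremum is over joint laws in which $Z\sim\mathcal N(0,1)$ and $U$ is nonconstant and takes finitely many values in $Q$. By monotone rearrangement, it suffices to consider $U=q(Z)$ for step functions $q$. We have $\kappa_{\mathbb R}=1$, and $\kappa_{\{\pm1\}}=\sqrt{2/\pi}$ by Lemma C.5.

**Orthogonal weights.** Let $\mathcal O_{k,d}$ be the set of $k\times d$ matrices whose $\min(k,d)$ singular values all equal one. For this family we assume $k/d\to\gamma\in(0,\infty)$ and define
$$\kappa_{\rm sp}(\gamma):=\lim\frac{\|G\|_*}{\sqrt{kd\min(k,d)}},$$
where $G$ is a standard Gaussian $k\times d$ matrix. The limit exists in probability by the Marchenko–Pastur theorem, and $\kappa_{\rm sp}(1)=8/(3\pi)$. This is the spectral constant of Kim, Song, and Yun (2026).

## 3 Main Results

Throughout this section, $\tau=0$. Section 3.1 treats entrywise constraints, and Section 3.2 treats orthogonal weights.

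### 3.1 Capacity under a Weight Alphabet

**Theorem 3.1 (Many-class capacity).** Let $Q$ be an alphabet, and suppose Assumptions 2.1 and 2.2 hold with $\tau=0$.

1. If $\alpha<\kappa_Q^2$, an algorithm using $O(Nkd)$ arithmetic operations finds, with high probability, a matrix in $Q^{k\times d}$ that fits the data.
2. If $\alpha>\kappa_Q^2$, then with high probability no matrix in $Q^{k\times d}$ fits the data, even weakly.

**Proof idea.** For a fitting classifier, the average true-class score equals the average maximum score. The first average depends on the data only through the class means. The second is at least the Gaussian width of any $k/\log^3k$ rows, up to a negligible error. Restricting to these rows makes uniform convergence possible, although the full classifier has more parameters than samples.

We choose the rows that correlate best with their class means. Every small group of them must have large variance, because its correlation with the class means is at most $\kappa_Q+o(1)$. A Sudakov inequality with a sharp constant (Lemma C.1) converts this variance into width and proves part 2.

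For part 1, we quantize the class means on most coordinates. The remaining coordinates are split into shrinking blocks, each of which repairs the margin deficit left by the previous block.

The proof of part 2 also locates all solutions below capacity.

**Proposition 3.2 (Geometry of binary solutions).** In the setting of Theorem 3.1, let $\alpha<2/\pi$. With high probability, every $W\in\{\pm1\}^{k\times d}$ that fits the data satisfies
$$\frac{\#\{(i,b):W[i,b]\ne\operatorname{sign}(\bar x_i[b])\}}{kd}\le\sqrt{\frac{2-\pi\alpha}{\pi-2}}+o(1).$$

**Underlying mechanism.** An empirical class mean has length about $\sqrt{d/m}$. A unit row with cosine $\kappa$ to this mean gives its class an average score of $\kappa\sqrt{d/m}$. Nearly orthogonal rival rows produce a maximum score of about $\sqrt{2\log k}$. The threshold is the load at which these two scores meet. Theorem 3.1 shows that correlated rows and unequal row norms cannot raise it, and that atypical samples do not lower it.

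**Corollary 3.3 (Independent labels).** Let $N_Q(k,d)$ be the largest $N$ for which $N$ independent standard Gaussian points, with independent uniform labels, are fit by a matrix in $Q^{k\times d}$ with probability at least $1/2$. If $k\to\infty$ and $d/\log^2k\to\infty$, then
$$N_Q(k,d)=(1+o(1))\,\frac{\kappa_Q^2\,kd}{2\log k}.$$

Since $d$ may grow arbitrarily fast, this includes taking $d\to\infty$ before $k\to\infty$. For $Q=\mathbb R$ it is the Gerl–Krey prediction.

### 3.2 Capacity under Orthogonal Weights

Orthogonality couples all rows of the classifier, but the threshold has the same form.

**Theorem 3.4 (Orthogonal capacity).** Suppose Assumptions 2.1 and 2.2 hold with $\tau=0$ and $k/d\to\gamma\in(0,\infty)$. If $\alpha<\kappa_{\rm sp}(\gamma)^2$, a randomized polynomial-time algorithm finds a fitting matrix in $\mathcal O_{k,d}$ with high probability. If $\alpha>\kappa_{\rm sp}(\gamma)^2$, then with high probability none exists.

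Each label carries $\log_2k$ bits, so the stored information at capacity is $\kappa^2/(2\log2)$ bits per matrix entry. The ternary value below comes from the optimal three-level Gaussian quantizer (Max, 1960).

| Weights | $\kappa^2$ | Bits per entry |
|---|---|---|
| Real | $1$ | $0.721$ |
| Ternary | $\approx0.810$ | $0.584$ |
| Square orthogonal | $64/(9\pi^2)$ | $0.520$ |
| Binary | $2/\pi$ | $0.459$ |

## 4 Extensions to Gaussian Mixtures with Signal

When $\tau>0$, an empirical class mean has squared length about $\tau^2d+d/m$. Signal and sampling noise therefore contribute additively.

**Theorem 4.1 (Separability threshold).** Suppose Assumptions 2.1 and 2.2 hold. Let $(\mathcal W,\kappa)$ be either $(Q^{k\times d},\kappa_Q)$ or, when $k/d\to\gamma\in(0,\infty)$, $(\mathcal O_{k,d},\kappa_{\rm sp}(\gamma))$.

1. If $\kappa^2(\theta+1/\alpha)>1$, a polynomial-time algorithm given $\tau$ finds a fitting matrix in $\mathcal W$ with high probability. For alphabets it uses $O(Nkd)$ operations.
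2. If $\kappa^2(\theta+1/\alpha)<1$, then with high probability no matrix in $\mathcal W$ weakly fits the data.

Theorems 3.1 and 3.4 are the case $\tau=0$. Because part 2 excludes weak fits, we also obtain a many-class counterpart of the logistic-regression phase transition of Candès and Sur (2020).

**Corollary 4.2 (Existence of the maximum-likelihood estimate).** Under Assumptions 2.1 and 2.2, with high probability the multiclass cross-entropy loss attains its infimum over $\mathbb R^{k\times d}$ if $\theta+1/\alpha<1$, and does not attain it if $\theta+1/\alpha>1$.

## 5 Conclusion

**Implications.** The cosines that describe optimizer-selected classifiers on well-separated data also determine storage capacity on random data. For an entrywise constraint, computing the capacity reduces to a scalar quantization problem. In every family considered here, efficient algorithms reach the capacity to leading order.

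**Limitations and outlook.** We determine the leading term as $k\to\infty$. We do not obtain the exact threshold for fixed $k$, and a lower-order computational gap remains possible. The analysis assumes isotropic Gaussian inputs, essentially balanced classes, and no bias terms. Heavy-tailed class frequencies are a natural next case.

## Overview of the Appendix

Appendix A discusses further literature, and Appendix B fixes notation and standard tools. Appendix C proves Theorem 4.1(2) and Proposition 3.2. Appendix D gives the algorithm and proves Theorem 4.1(1). Appendix E derives the two corollaries.

## A Additional Related Work

**Sparse labels.** Half a nat per weight also appears in the sparse-coding limit of Gardner (1988), whose formula for unbiased patterns was proved by Shcherbina and Tirozzi (2003). Such results concern a single output with a fixed threshold. They do not bound a multiclass classifier from above, because its effective threshold varies with the sample and is set by the other rows.

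**Associative memories.** Barnfield et al. (2026) and Giorlandino, Goldt, and Maillard (2026) study a related model in which a $d\times d$ matrix associates random input and output embeddings. Competition among outputs costs a logarithmic factor there as well, and the second paper derives the constant $1/2$ by statistical-physics methods. In our model each class has its own free row.

**Very high dimensions.** For two classes, every sample becomes a support vector once $d$ exceeds about $2N\log N$ (Ardeshir, Sanford, and Hsu, 2021). We work in the opposite regime, $N\gg d$.

**Soft maxima.** Lemma C.1 uses the integration-by-parts formula for a Gaussian free energy, a standard tool in spin-glass theory. Chu and Raginsky (2025) use Gibbs measures to prove other Sudakov-type bounds.

## B Common Setup

Set $\nu:=(\tau^2+1/m)^{1/2}$ and $\Lambda:=\theta+1/\alpha$. Assumption 2.2 gives, for some constant $B$,
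$$\nu\sqrt d=(\sqrt\Lambda+o(1))\,\ell,\qquad m\asymp\frac d{\log k}\to\infty,\qquad \tau\to0,\qquad 1+\tau^2m\le B. \tag{1}$$
The $m\times d$ data matrices of the classes are independent. Each has independent $\mathcal N(0,\Gamma)$ columns, where
$$\Gamma:=I_m+\tau^2\mathbf 1\mathbf 1^\top,\qquad \|\Gamma\|_{\rm op}\le B.$$
The Gaussian width of a finite family of vectors is $\operatorname{wid}(v_j)_j:=\mathbb E\max_j\langle v_j,z\rangle$, where $z\sim\mathcal N(0,I_d)$.

We use the following standard facts.

- **(F1)** A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/(2\lambda^2)}$ (Boucheron, Lugosi, and Massart, 2013).
- **(F2)** A set of width $w$ is covered by at most $\exp(Cw^2/r^2)$ balls of radius $r$, for an absolute constant $C$. A standard Gaussian $a\times b$ matrix has expected spectral norm at most $\sqrt a+\sqrt b$ (Vershynin, 2018).
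- **(F3)** Let $\delta_L^2$ be the expected squared 2-Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of $L$ independent draws from it. Then $\delta_L\to0$ (Bobkov and Ledoux, 2019).
- **(F4)** A function on $\mathrm{SO}(k)$ that is $\lambda$-Lipschitz in Frobenius norm deviates from its Haar mean by $t$ with probability at most $2e^{-ckt^2/\lambda^2}$ (Meckes, 2019).

## C Proofs for the Capacity Upper Bound

In this appendix, $G$ is the standard Gaussian matrix with rows $g_i:=\bar x_i/\nu$, and
$$K:=\lfloor k/\log^3k\rfloor,\qquad L:=\lceil\log^2k\rceil .$$
For vectors $(v_i)$ and an index set $S$, write
$$\bar v_S:=\frac1{|S|}\sum_{i\in S}v_i,\qquad \operatorname{Var}_S(v):=\frac1{|S|}\sum_{i\in S}\|v_i-\bar v_S\|^2 .$$
All $o(\cdot)$ terms are deterministic and uniform over classifiers.

### C.1 From local variance to Gaussian width

The usual Sudakov inequality requires every pair of vectors to be separated. The next lemma requires separation only on average within small groups. Orthogonal vectors show that its constant is optimal.

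**Lemma C.1 (Sharp minoration).** Let $v_1,\dots,v_K\in\mathbb R^d$ satisfy $\operatorname{Var}_S(v)\ge\sigma^2$ for every $S\subseteq[K]$ of size $L$. Then
$$\operatorname{wid}(v_j)_{j\le K}\ge(1-o(1))\,\sigma\ell .$$

*Proof.* By scaling, take $\sigma=1$. Put $T:=\log K=(1-o(1))\log k$. We may assume that the width is at most $\sqrt{2T}$.

By (F2), some ball of radius $T^{1/4}$ contains $K'$ of the vectors, where $\log K'\ge T-2C\sqrt T$. Keep only these vectors, and let $w$ be their width. It suffices to bound $w$ from below.

For $\beta\ge0$, define
$$\varphi(\beta):=\mathbb E\log\sum_je^{\beta\langle v_j,z\rangle},\qquad p_j:=\frac{e^{\beta\langle v_j,z\rangle}}{\sum_ie^{\beta\langle v_i,z\rangle}},\qquad h(\beta):=\varphi(\beta)-\beta w .$$
Gaussian integration by parts gives
$$w\ge\varphi'(\beta)=\mathbb E\sum_jp_j\langle v_j,z\rangle=\beta\,\mathbb E\Big[\sum_jp_j\|v_j\|^2-\Big\|\sum_jp_jv_j\Big\|^2\Big]. \tag{2}$$
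If $\max_jp_j\le1/L$, then $p$ is a convex combination of uniform distributions on sets of size $L$. Variance is concave in $p$, so the bracket in (2) is then at least one. It is always nonnegative.

Set $H:=\log L+T^{7/8}$ and $\beta_1:=\sqrt{2(\log K'-H)}$. Then $\beta_1=(1-o(1))\ell$ and $\beta_1\le\sqrt{2T}$.

The variable $-\log\max_jp_j$ has mean $h(\beta)$. Its gradient in $z$ is $\beta$ times the difference of two points in the convex hull of the retained vectors. By (F1), its variance is at most $\beta^2(2T^{1/4})^2\le8T^{3/2}$ for $\beta\le\beta_1$. If also $h(\beta)\ge H$, Chebyshev's inequality gives
$$\mathbb P\big(\max_jp_j>1/L\big)\le\eta:=8T^{-1/4}.$$
Consequently,
$$\beta\le\beta_1\ \text{ and }\ h(\beta)\ge H\quad\Longrightarrow\quad\varphi'(\beta)\ge(1-\eta)\beta . \tag{3}$$

If $h(\beta_1)\ge H$, then (2) and (3) give $w\ge(1-\eta)\beta_1$. Otherwise, since $h(0)=\log K'>H$, there is a first $\beta_0\in(0,\beta_1)$ with $h(\beta_0)=H$. Integrating (3) over $[0,\beta_0]$ yields
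$$\beta_0w=\varphi(\beta_0)-H\ge\frac{\beta_1^2}2+\frac{(1-\eta)\beta_0^2}2\ge\sqrt{1-\eta}\,\beta_0\beta_1 .$$
In both cases $w\ge(1-o(1))\ell$. ∎

### C.2 Two uniform events

**Lemma C.2 (Empirical width of few rows).** There is a sequence $\varepsilon_k\to0$ such that, with high probability, all $v_1,\dots,v_K$ in the unit ball satisfy
$$\frac1N\sum_{i,s}\max_{j\le K}\langle v_j,x_{i,s}\rangle\ge\operatorname{wid}(v_j)_{j\le K}-\varepsilon_k .$$

*Proof.* Let $V$ have rows $v_j^\top$, let $X$ be the $N\times d$ data matrix, and call the left side $F_V$. It is $N^{-1/2}$-Lipschitz in $X$, and hence $\sqrt{B/N}$-Lipschitz in underlying standard Gaussian variables. Its mean is $\sqrt{1+\tau^2}\operatorname{wid}(V)\ge\operatorname{wid}(V)$.

Choosing each row from a $1/k$-net of the unit ball gives at most $(3k)^{Kd}$ matrices. By (F1) and a union bound, with high probability all of them satisfy $F_V\ge\operatorname{wid}(V)-t$, where
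$$t^2:=\frac{4BKd\log(3k)}N=O\!\left(\frac1{\log k}\right).$$

Since $d=o(N)$, (F1) and (F2) give $\|X\|_{\rm op}\le3\sqrt{BN}$ with high probability. An arbitrary $V$ and its net approximation $V'$ satisfy $\|V-V'\|_{\rm F}\le k^{-1/2}$. Therefore
$$|F_V-F_{V'}|\le\frac{\|X(V-V')^\top\|_{\rm F}}{\sqrt N}\le3\sqrt{B/k},\qquad |\operatorname{wid}(V)-\operatorname{wid}(V')|\le k^{-1/2}.$$
Adding the three errors proves the lemma. ∎

For $S\subseteq[k]$ and $b\in[d]$, let $\omega_{S,b}$ be the 2-Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of $(G[i,b])_{i\in S}$. Put $\Omega_S:=(\sum_b\omega_{S,b}^2)^{1/2}$.

**Lemma C.3 (Small groups of class means).** With high probability,
$$\max_i\|g_i\|\le2\sqrt d,\qquad \max_{|S|=L}\Omega_S=o(\sqrt d),\qquad \max_{|S|=L}\|\bar g_S\|=o(\sqrt d/\ell).$$

*Proof.* The first bound fails with probability at most $ke^{-d/2}$.

For fixed $S$, both $\Omega_S$ and $\|\bar g_S\|$ are $L^{-1/2}$-Lipschitz functions of $G$. Their means are at most $\delta_L\sqrt d$ and $\sqrt{d/L}$, respectively. By (F1), each exceeds its mean by $2\sqrt{\log k}$ with probability at most $k^{-2L}$, and there are at most $k^L$ sets $S$. The claim follows from (F3), $L\gg\log k$, and $d\gg\log^2k$. ∎

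### C.3 Averaging the margin constraints

Fix a classifier $W$ and a set $S$ of size $L$. For each column $b$, draw $I$ uniformly from $S$ and couple it with $Z_b\sim\mathcal N(0,1)$ so that $\mathbb E(G[I,b]-Z_b)^2=\omega_{S,b}^2$. Set $U_b:=W[I,b]$. Then
$$\sum_b\operatorname{Var}U_b=\operatorname{Var}_S(w).$$

**Proposition C.4 (Structure of a fitting classifier).** On the events of Lemmas C.2 and C.3, the following holds for large $k$. Let $W\in\mathbb R^{k\times d}$ weakly fit the data, and define
$$a:=\frac1{k\sqrt d}\sum_i\langle w_i-w_1,g_i\rangle .$$
Then $a>0$, and some set $S$ of size $L$ satisfies
$$\operatorname{Var}_S(w)\le(1+o(1))\Lambda a^2,\qquad \sum_b\operatorname{Cov}(U_b,Z_b)\ge(1-o(1))\,a\sqrt d . \tag{4}$$

*Proof.* Put $v_i:=w_i-w_1$ and $D:=\max_{i,j}\|w_i-w_j\|>0$. The numbers $a_i:=\langle v_i,g_i\rangle/\sqrt d$ have mean $a$ and satisfy $|a_i|\le2D$.

The true class attains the maximum score on every sample. Averaging over samples and applying Lemma C.2 to the vectors $v_j/D$ gives, for every $J\subseteq[k]$ of size $K$,
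$$\nu\sqrt d\,a=\frac1N\sum_{i,s}\max_{j\in[k]}\langle v_j,x_{i,s}\rangle\ge\operatorname{wid}(v_j)_{j\in J}-\varepsilon_kD . \tag{5}$$

First let $J$ contain two rows at distance $D$. Its width is at least $D/\sqrt{2\pi}$, so (5) and (1) imply
$$0<D\le3\nu\sqrt d\,a=O(\ell a). \tag{6}$$

Now let $J$ index the $K$ largest values of $a_i$. By (6) and $K/k\le\log^{-3}k$,
$$\min_{i\in J}a_i\ge a-\frac{4DK}k=(1-o(1))a . \tag{7}$$
Choose $S\subseteq J$ of size $L$ with the smallest variance. Lemma C.1, (5), and (6) give
$$(1-o(1))\,\ell\sqrt{\operatorname{Var}_S(w)}\le\operatorname{wid}(v_j)_{j\in J}\le(1+3\varepsilon_k)\,\nu\sqrt d\,a .$$
Together with (1), this proves the first bound in (4).

For the second bound, (7) and Cauchy–Schwarz give
$$\begin{aligned}
(1-o(1))\,a\sqrt d\le\frac1L\sum_{i\in S}\langle v_i,g_i\rangle
&=\sum_b\operatorname{Cov}(U_b,G[I,b])+\langle\bar v_S,\bar g_S\rangle\\
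&\le\sum_b\operatorname{Cov}(U_b,Z_b)+\Omega_S\sqrt{\operatorname{Var}_S(w)}+D\|\bar g_S\| .
\end{aligned}$$
The last two terms are $o(a\sqrt d)$ by Lemma C.3, the first bound in (4), and (6). ∎

### C.4 Proof of Theorem 4.1(2)

Work on the events of Lemmas C.2 and C.3.

**Alphabets.** Suppose $W\in Q^{k\times d}$ weakly fits the data. The definition of $\kappa_Q$, Cauchy–Schwarz, and (4) give
$$(1-o(1))\,a\sqrt d\le\kappa_Q\sum_b\sqrt{\operatorname{Var}U_b}\le\kappa_Q\sqrt{d\operatorname{Var}_S(w)}\le(1+o(1))\,\kappa_Q\sqrt\Lambda\,a\sqrt d .$$
Since $a>0$, this is impossible for large $k$ when $\kappa_Q^2\Lambda<1$.

**Orthogonal weights.** Let $n:=\min(k,d)$, and suppose $W\in\mathcal O_{k,d}$ weakly fits the data. Its rows lie in the unit ball, and their squared norms sum to $n$.

Let $J$ index the $K$ longest rows. Each of them has squared norm at least $(n-K)/k$. For $S\subseteq J$ of size $L$, we have $\|\bar w_S\|^2=\|W^\top\mathbf 1_S\|^2/L^2\le1/L$. Since $n/k$ is bounded away from zero, it follows that $\operatorname{Var}_S(w)\ge(1-o(1))n/k$.

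Averaging the constraints as in (5) and applying Lemmas C.1 and C.2 gives
$$\frac{\nu\|G\|_*}k\ge\frac{\nu\langle W,G\rangle}k\ge\operatorname{wid}(w_j)_{j\in J}-\varepsilon_k\ge(1-o(1))\,\ell\sqrt{n/k}.$$
With high probability, the left side is $(\kappa_{\rm sp}\sqrt\Lambda+o(1))\,\ell\sqrt{n/k}$. This contradicts $\kappa_{\rm sp}^2\Lambda<1$. ∎

### C.5 Proof of the binary geometry

**Lemma C.5 (Binary covariance).** If $U\in\{\pm1\}$ and $Z\sim\mathcal N(0,1)$, then
$$\operatorname{Cov}(U,Z)\le\sqrt{2/\pi}\,(\operatorname{Var}U)^{\pi/4}.$$
In particular, $\kappa_{\{\pm1\}}=\sqrt{2/\pi}$.

*Proof.* We may assume that $U$ is nonconstant. For a given law of $U$, the covariance is largest when $U=\operatorname{sign}(Z-t)$ for some $t$. In that case,
$$\operatorname{Cov}(U,Z)=\sqrt{2/\pi}\,e^{-t^2/2},\qquad \operatorname{Var}U=1-\mathbb P(|Z|\le|t|)^2 .$$
The planar Gaussian measure of a square is at most that of the centered disc of equal area. This gives Pólya's inequality $\mathbb P(|Z|\le|t|)^2\le1-e^{-2t^2/\pi}$, and the covariance bound follows.

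Since $\operatorname{Var}U\le1$ and $\pi/4>1/2$, the correlation is at most $\sqrt{2/\pi}$. Equality holds at $t=0$. ∎

*Proof of Proposition 3.2.* Let $\kappa:=\sqrt{2/\pi}$ and $\rho:=1/(\kappa^2\Lambda)=\pi\alpha/2$. For a fitting binary $W$, put $y:=a/(\kappa\sqrt d)>0$. Lemma C.5, Jensen's inequality, and (4) give
$$(1-o(1))\,y\le\left(\frac{\operatorname{Var}_S(w)}d\right)^{\pi/4}\le(1+o(1))\left(\frac{y^2}\rho\right)^{\pi/4}.$$
With $p:=\pi/(2\pi-4)>1$, we obtain $y\ge\rho^p-o(1)\ge1-p(1-\rho)-o(1)$.

Lemma C.3 implies $\|\bar g_{[k]}\|=o(\sqrt d)$, and $\|w_1\|=\sqrt d$. Hence $\langle W,G\rangle/(kd)=\kappa y+o(1)$. The average of $|G[i,b]|$ tends to $\kappa$ in probability, so with high probability
$$\frac2{kd}\sum_{W[i,b]\ne\operatorname{sign}G[i,b]}|G[i,b]|\le\kappa p(1-\rho)+o(1).$$

For fixed $t>0$, with high probability at most a fraction $\kappa t+o(1)$ of the entries satisfy $|G[i,b]|\le t$. The fraction of disagreements is therefore at most
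$$\kappa t+\frac{\kappa p(1-\rho)}{2t}+o(1).$$
Taking $t=\sqrt{p(1-\rho)/2}$ gives $\sqrt{2(1-\rho)/(\pi-2)}+o(1)$, as claimed. ∎

## D Proofs for the Capacity Lower Bound

### D.1 A blockwise repair procedure

Split the coordinates into blocks of sizes $d_0,\dots,d_R$, where $R\ge1$. Block $r$ is assigned a map $\Psi_r:\mathbb R^{k\times d_r}\to\mathbb R^{k\times d_r}$ and positive numbers $\sigma_r,b_r$. The maps may use auxiliary randomness independent of the data. Define slack parameters and margin targets by
$$t_r:=2\sqrt r\ \ (r<R),\qquad t_R:=2\sqrt{\log N},\qquad T_{R+1}:=1,\qquad T_r:=T_{r+1}+\sigma_r(\ell+2t_r).$$

Let $X_i^{(r)}$ be the $m\times d_r$ data matrix of class $i$ in block $r$, with rows $x_{i,s}^{(r)}$. Start from $M^{(0)}_{i,s}=0$, and perform the following steps for $r=0,\dots,R$.

1. For each class, form the deficit vector $\Delta_i^{(r)}:=\big((T_r-M^{(r)}_{i,s})_+\big)_{s\in[m]}$. Set $u_i:=\Delta_i^{(r)}/\|\Delta_i^{(r)}\|$, or $u_i:=\mathbf 1/\sqrt m$ if the deficit is zero.
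2. Let $G_r$ have rows $g_i^{(r)}:=X_i^{(r)\top}u_i/\sqrt{u_i^\top\Gamma u_i}$. Set $W_r:=\Psi_r(G_r)$, with rows $w_i^{(r)}$.
3. Update $M^{(r+1)}_{i,s}:=M^{(r)}_{i,s}+\min_{j\ne i}\langle w_i^{(r)}-w_j^{(r)},x_{i,s}^{(r)}\rangle$.

The output $W=[W_0,\dots,W_R]$ has margin at least $\min_{i,s}M^{(R+1)}_{i,s}$.

In round $r$, the vectors $u_i$ depend only on earlier blocks and the auxiliary randomness. Thus $G_0,\dots,G_R$ are independent standard Gaussian matrices, independent of that randomness.

**Proposition D.1 (From class-mean margins to sample margins).** Suppose the following conditions hold.

- **(P1)** With high probability, for all $r$ and all $i\ne j$,
$$\sqrt{1+\tau^2}\,\|w_i^{(r)}\|\le\sigma_r,\qquad \langle w_i^{(r)}-w_j^{(r)},g_i^{(r)}\rangle\ge b_r .$$
- **(P2)** For large $k$, $\nu b_0\ge T_0$.
- **(P3)** $\displaystyle\max_{0\le r<R}\frac{\sigma_r\big(\sqrt m\,e^{-r}+\sqrt{\log(kR)}\big)}{b_{r+1}}\to0$.

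Then the output fits the data with high probability.

*Proof.* Fix a round $r$ and a class $i$, and drop the superscript $(r)$ from $X_i$, $g_i$, and $w_j$. Given the earlier blocks, Gaussian regression gives
$$X_i=y\,g_i^\top+\Xi,\qquad y:=\frac{\Gamma u_i}{\sqrt{u_i^\top\Gamma u_i}}.$$
Here $\Xi$ is independent of $G_r$ and has independent $\mathcal N(0,\Gamma-yy^\top)$ columns. Since $u_i\ge0$, we have $y\ge u_i/\sqrt B$ entrywise. In round zero, $u_i=\mathbf 1/\sqrt m$ and $y=\nu\mathbf 1$.

Let $\xi_s^\top$ be the rows of $\Xi$, and define
$$e_s:=\Big(\max_j\frac{\langle w_j,\xi_s\rangle}{\sigma_r}-\ell-t_r\Big)_++\Big(-\frac{\langle w_i,\xi_s\rangle}{\sigma_r}-t_r\Big)_+ .$$
When the bounds in (P1) hold for round $r$,
$$M_{i,s}^{(r+1)}-M_{i,s}^{(r)}\ge b_ry_s-\sigma_r(\ell+2t_r+e_s).$$
The definition of the targets then gives the entrywise implication
$$b_ry\ge\Delta_i^{(r)}\quad\Longrightarrow\quad\Delta_i^{(r+1)}\le\sigma_re . \tag{8}$$

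To bound $e$, condition on the earlier blocks, the auxiliary randomness, and a value of $G_r$ satisfying the round-$r$ bounds in (P1). Each $\langle w_j,\xi_s\rangle/\sigma_r$ is centered Gaussian with variance at most one. Since $ke^{-\ell^2/2}=1$, each summand of $e_s$ exceeds $x\ge0$ with probability at most $\exp(-t_r^2/2-x^2/2)$. Therefore
$$\mathbb E\,e_s^2\le8\exp(-t_r^2/2),\qquad \mathbb P(e_s>0)\le2\exp(-t_r^2/2).$$

The norm $\|e\|$ is $2$-Lipschitz in $\Xi$, and hence $2\sqrt B$-Lipschitz in standard Gaussian variables. For $r<R$, (F1) gives
$$\|e\|\le3\sqrt m\exp(-r)+4\sqrt{B\log(kR)} \tag{9}$$
except with probability $(kR)^{-2}$. For $r=R$, we have $e=0$ except with probability $2m/N^2$. A union bound shows that, with high probability, these conclusions and (P1) hold for all rounds and classes.

On this event, the premise of (8) holds in round zero by (P2). If it holds in round $r<R$, then (8), (9), and (P3) give $\|\Delta_i^{(r+1)}\|\le b_{r+1}/\sqrt B$ for large $k$. Because $y\ge u_i/\sqrt B$ in the next round, the premise holds there too.

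In the last round, (8) gives $\Delta_i^{(R+1)}=0$. Every margin is thus at least $T_{R+1}=1$. ∎

### D.2 Proof of Theorem 4.1(1) for alphabets

Choose a finite-valued step function $q:\mathbb R\to Q$ such that the correlation $\kappa'$ of $q(Z)$ with $Z$ satisfies $\kappa'\sqrt\Lambda>1$. Put
$$f:=\frac{q-\mathbb Eq(Z)}{\sqrt{\operatorname{Var}q(Z)}} .$$
Let each $\Psi_r$ apply $f$ entrywise. Replacing $f$ by $q$ in the final matrix amounts to a positive rescaling and a common row shift. It therefore preserves the fit and gives a matrix in $Q^{k\times d}$. Round $r$ costs $O(Nkd_r)$ operations, for a total of $O(Nkd)$.

Fix a small $\delta\in(0,1/2)$. Take
$$R:=\lceil\tfrac12\log_2m\rceil,\qquad d_r:=\lfloor\delta2^{-r}d\rfloor\ \ (1\le r\le R),\qquad d_0:=d-\sum_{r\ge1}d_r\ge(1-\delta)d,$$
and set $\sigma_r:=(1+\delta)\sqrt{d_r}$ and $b_r:=(1-\delta)\kappa'd_r$. By (1),
$$d_R\asymp d/\sqrt m\asymp\sqrt m\log k\gg\log(kR). \tag{10}$$

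**Condition (P1).** The quantities $\|f(g_i)\|^2$ and $\langle f(g_i)-f(g_j),g_i\rangle$ are sums of $d_r$ independent sub-Gaussian terms, with means $1$ and $\kappa'$ respectively. Since $\tau\to0$, the total failure probability is at most $2k^2(R+1)e^{-cd_R}$ for some $c=c(f,\delta)>0$. This tends to zero by (10).

**Condition (P2).** We have $t_0=0$ and $\sigma_r\le2\sqrt{\delta d}\,2^{-r/2}$ for $r\ge1$. Also,
$$\sigma_Rt_R\le4\sqrt d\,m^{-1/4}\sqrt{\log(km)}=o(\sqrt d\,\ell).$$
Summing over rounds gives $T_0\le(1+C\sqrt\delta+o(1))\sqrt d\,\ell$ with an absolute constant $C$. On the other hand, (1) gives
$$\nu b_0\ge\big((1-\delta)^2\kappa'\sqrt\Lambda-o(1)\big)\sqrt d\,\ell .$$
Thus (P2) holds when $\delta$ is small enough.

**Condition (P3).** For $0\le r<R$, we have $\sigma_r\le2\sqrt d\,2^{-r/2}$ and $b_{r+1}\ge c2^{-r}d$. The ratio in (P3) is therefore
$$O\Big(\sqrt{m/d}+\sqrt{2^R\log(kR)/d}\Big),$$
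which tends to zero by (1) and (10). Proposition D.1 completes the proof. ∎

### D.3 Proof of Theorem 4.1(1) for orthogonal weights

Here $k\asymp d$, so $\log N=O(\log k)$ and two blocks suffice. Let $n:=\min(k,d)$, fix a small $\delta>0$, and take
$$R:=1,\qquad d_1:=\lfloor\delta n\rfloor,\qquad d_0:=d-d_1,\qquad \lambda:=\sqrt{kd/n}.$$
Let $\Pi$ project onto an independent Haar-random $d_1$-dimensional subspace of $\mathbb R^k$. Define
$$\Psi_0(G_0):=\lambda\operatorname{polar}\big((I-\Pi)G_0\big),\qquad \Psi_1(G_1):=\lambda\operatorname{polar}(\Pi G_1).$$
The two blocks have orthogonal column spaces, and almost surely their ranks are $n-d_1$ and $d_1$. Hence $WW^\top/\lambda^2$ is a projector of rank $n$, so $W/\lambda\in\mathcal O_{k,d}$.

Let $A$ be either $W_rW_r^\top$ or $W_rG_r^\top$. Its law is invariant under orthogonal conjugation, and $\|A\|_{\rm op}=O(d)$ with high probability. For Haar $O\in\mathrm{SO}(k)$, the entry $(OAO^\top)[i,j]$ is $2\|A\|_{\rm op}$-Lipschitz in $O$ and has mean $\mathbf 1_{\{i=j\}}\operatorname{tr}A/k$. By (F4) and a union bound, with high probability
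$$\max_{i,j}\Big|A[i,j]-\mathbf 1_{\{i=j\}}\frac{\operatorname{tr}A}k\Big|=O(\sqrt{d\log d})=o(d). \tag{11}$$

It remains to compute the traces. The ranks give
$$\frac{\operatorname{tr}(W_0W_0^\top)}k\le d,\qquad \frac{\operatorname{tr}(W_1W_1^\top)}k\le\delta d .$$
Write $G:=[G_0,G_1]$. Both $\Pi G_0$ and $G_1$ have rank at most $d_1$, so with high probability
$$\frac{\operatorname{tr}(W_0G_0^\top)}k=\frac\lambda k\|(I-\Pi)G_0\|_*\ge\frac\lambda k\big(\|G\|_*-2d_1\|G\|_{\rm op}\big)\ge(\kappa_{\rm sp}-C_\gamma\delta)d .$$
The nonzero singular values of $\Pi G_1$ are those of a square Gaussian matrix of size $d_1$. Thus, for some $c_{\delta,\gamma}>0$, with high probability
$$\frac{\operatorname{tr}(W_1G_1^\top)}k=\frac\lambda k\Big(\frac8{3\pi}+o(1)\Big)d_1^{3/2}\ge2c_{\delta,\gamma}\,d .$$

By (11), condition (P1) holds with
$$\sigma_0=(1+\delta)\sqrt d,\qquad \sigma_1=2\sqrt{\delta d},\qquad b_0=(\kappa_{\rm sp}-2C_\gamma\delta)d,\qquad b_1=c_{\delta,\gamma}\,d .$$
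Since $t_1=O(\ell)$, we have $T_0\le(1+C\sqrt\delta+o(1))\sqrt d\,\ell$. Condition (P2) follows from $\kappa_{\rm sp}\sqrt\Lambda>1$ when $\delta$ is small. The ratio in (P3) is $O(\sqrt{(m+\log k)/d})=o(1)$. Proposition D.1 applies. ∎

## E Proofs of the Corollaries

*Proof of Corollary 3.3.* Fix $\alpha>0$ with $\alpha\ne\kappa_Q^2$, and take $N=\lfloor\alpha kd/(2\log k)\rfloor$. Then $N/k\gg\log k$. For each fixed $\varepsilon>0$, Chernoff's inequality and a union bound show that, with high probability, all class sizes lie between $(1-\varepsilon)N/k$ and $(1+\varepsilon)N/k$.

Deleting samples preserves a fit. If $\alpha<\kappa_Q^2$, add independent samples to balance the classes at load $(1+\varepsilon)\alpha$. If $\alpha>\kappa_Q^2$, delete samples to balance them at load $(1-\varepsilon)\alpha$. For small $\varepsilon$, Theorem 3.1 shows that the probability of a fit tends to one in the first case and to zero in the second. This probability is nonincreasing in $N$, which gives the claim. ∎

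*Proof of Corollary 4.2.* Apply Theorem 4.1 with $Q=\mathbb R$. If some $W$ fits the data, the loss tends to zero along $tW$ as $t\to\infty$. The loss is always positive, so its infimum is not attained.

Suppose instead that no matrix weakly fits the data. The loss is invariant under common row shifts, so restrict it to the subspace $\sum_iw_i=0$. It is bounded below by
$$\frac1N\sum_{i,s}\max_j\langle w_j-w_i,x_{i,s}\rangle .$$
This function is continuous, positively homogeneous, and strictly positive at every nonzero point of the subspace. The loss is therefore coercive there and attains its minimum. ∎
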